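# Spectral Clipping Under One Bad Sample: Sharp Sensitivity Bounds and an Optimal Clipping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clipping caps the singular values of a gradient matrix at a threshold $\tau$. It is motivated by outliers that affect only a few singular values. We ask how far an outlier of rank $r$ and arbitrary size can move the clipped gradient. We show that a rank-one outlier can leave every singular value unchanged and still almost reverse the clipped gradient. We then determine the largest possible change for every gradient, within a factor of six. Its square is of order $\tau^2(r+\sum_j\min\{r,n_j\})$, where $n_j$ counts the singular values in the $j$-th octave above $\tau$. Finally, we find the least worst-case change among all maps into the same spectral ball that keep a $1-\varepsilon$ fraction of the descent of spectral clipping. The answer is tight up to absolute constants in the dimension $d$, the rank and the accuracy. For rank one and fixed $\varepsilon$ it is $\Theta(\tau\sqrt{\log d})$, against $2\tau\sqrt d$ for spectral clipping. For $\varepsilon=1/d$ it is $\Theta(\tau\sqrt{\log d\,\log\log d})$. An explicit Lipschitz rule attains the optimum and keeps the convergence rate of spectrally clipped SGD under heavy-tailed noise.

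## 1 Introduction

The gradient of a linear layer is a sum of outer products, one for each input that passes through the layer. A few bad inputs therefore contribute a matrix of low rank, which can be very large. Yukhimchuk, Kolar, Takáč and Choudhury [1] observed that bad tokens in a GPT-2 batch mainly inflate a few leading singular values. They proposed the spectral clipping operator

$$
\mathcal C_\tau(G)=U\,\mathrm{diag}(\min\{\sigma_i,\tau\})\,V^\top,\qquad G=U\,\mathrm{diag}(\sigma_i)\,V^\top\in\mathbb R^{m\times n}.
$$

One expects this operator to cut an outlier of rank $r$ down to $r$ directions of size $\tau$ and to spare the rest of the gradient. The output would then move by $O(\tau\sqrt r)$ in Frobenius norm.

An outlier also rotates the singular vectors, however. This work asks **how much a low-rank outlier can change the clipped gradient, and whether another clipping rule can do better**. We answer both questions up to absolute constants, with no assumption on the size or distribution of the outlier.

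### 1.1 Background and Related Works

Let $d=\min\{m,n\}$. The analysis in [1] uses the bound

$$
\|\mathcal C_\tau(G+E)-\mathcal C_\tau(G)\|_F\le\min\{\|E\|_F,\,2\tau\sqrt d\},\tag{1}
$$

in which the rank of $E$ plays no part. Jiang, Semenov and Stich [2] do use the rank. For random, nearly isotropic spikes they bound the mean alignment and the second moment of the clipped gradient. They assume $\tau\ge\|G\|_{\rm op}$, so the clean gradient is not clipped.

As $\tau\to0$, the matrix $\mathcal C_\tau(G)/\tau$ tends to the polar factor used by Muon [3]. Perturbation bounds for the polar factor [4, 5] grow with the size of $E$. Rational approximation gives bounds for low-rank updates of the matrix sign function that depend logarithmically on the condition numbers [6, 7]. We know of no earlier two-sided bound for a given $G$, and of no study of the best possible rule. Appendix A lists further related work and the sources of our tools.

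### 1.2 Main Contributions

- **Outliers Invisible in the Spectrum.** A rank-one outlier can preserve all singular values and almost reverse $\mathcal C_\tau(G)$ (Proposition 2.1).
- **Sensitivity at Every Gradient.** Theorem 3.1 gives matching upper and lower bounds for every $G$, $r$ and $\tau$, and also for the polar factor. Theorem 3.2 identifies the regular scalar nonlinearities that have dimension-free sensitivity.
- **The Optimal Trade-off.** Theorem 3.4 determines the least sensitivity at each accuracy. Its lower bound covers maps that are not spectral.
- **An Optimal Adaptive Rule.** Section 4 gives a rule that attains this bound with one SVD. It satisfies the heavy-tailed convergence bound of [1] up to absolute constants (Theorem 5.2).

## 2 Low-Rank Outliers and Spectral Clipping

We first exhibit the phenomenon and then define the quantity that measures it.

Logarithms are to base 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A *profile* is an odd function $\phi:\mathbb R\to\mathbb R$, specified by its values on $(0,\infty)$. We write $\phi[G]=U\,\mathrm{diag}(\phi(\sigma_i))V^\top$.

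### 2.1 An Outlier That Preserves the Singular Values

Take $\tau=1$ and

$$
G=\begin{pmatrix}-9&0\\0&1\end{pmatrix},\qquad E=\frac85\begin{pmatrix}9&3\\3&1\end{pmatrix}.
$$

The outlier $E$ has rank one, and both $G$ and $G+E$ have singular values $9$ and $1$. Yet

$$
\mathcal C_1(G)=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad \mathcal C_1(G+E)=\frac1{25}\begin{pmatrix}7&24\\24&-7\end{pmatrix}
$$

have a negative inner product. Rank one suffices for this in every dimension.

> **Proposition 2.1.** Suppose $\sigma_d(G)\ge\tau$ and $\sigma_i(G)\ge q\,\sigma_{i+1}(G)$ for all $i<d$, where $q>1$. There is a rank-one $E$ with $\|E\|_F\le2\|G\|_{\rm op}$ such that $G+E$ has the same singular values as $G$ and
> $$\cos\angle\big(\mathcal C_\tau(G+E),\,\mathcal C_\tau(G)\big)\le1-2\Big(\frac{q-1}{q+1}\Big)^4 .$$

The right side is negative for $q\ge12$ and tends to $-1$ as $q\to\infty$. No statistic of the singular values detects this outlier. In particular, the moving-average and quantile thresholds of [1] do not react to it.

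### 2.2 Sensitivity of a Clipping Rule

For a map $\Phi:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ and an integer $1\le r\le d$, define

$$
\mathcal S_r(\Phi;G)=\sup_{\operatorname{rank}E\le r}\|\Phi(G+E)-\Phi(G)\|_F,\qquad \mathcal S_r(\Phi)=\sup_G\,\mathcal S_r(\Phi;G).
$$

Proposition 2.1 and (1) give $\mathcal S_1(\mathcal C_\tau)=2\tau\sqrt d$. This is the full diameter of the range of $\mathcal C_\tau$.

## 3 Sensitivity Guarantees

We begin with spectral clipping at a fixed gradient. For $j\ge1$, let $n_j$ be the number of singular values of $G$ in the octave $I_j=(2^{j-1}\tau,2^j\tau]$. Set

$$
R(G)=r+\sum_{j\ge1}\min\{r,n_j\}.
$$

> **Theorem 3.1.** For every $G$, every $\tau>0$ and every $1\le r\le d$,
> $$\tfrac13\,\tau^2R(G)\le\mathcal S_r(\mathcal C_\tau;G)^2\le12\,\tau^2R(G).$$
> The same bounds hold for the polar factor $\operatorname{sign}[G]$, with $\tau=1$ and the sum taken over all $j\in\mathbb Z$.

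Thus an outlier can disturb up to $r$ directions in every occupied octave at once. The table lists some consequences.

| Singular values of $G$ | Order of $\mathcal S_r(\mathcal C_\tau;G)^2/\tau^2$ |
|---|---|
| All at most $\tau$ | $r$ |
| In a bounded number of octaves, however far apart | $r$ |
| $\sigma_i=\tau k/i$, with $r\le k\le d$ | $r\log(2k/r)$ |
| Worst case subject to $\sigma_1\le\kappa\tau$, $\kappa\ge1$ | $\min\{d,\ r\log(2\kappa)\}$ |

The first row confirms the expected behavior in the regime of [2], now for arbitrary outliers. The second shows that the condition number can greatly overestimate the sensitivity. The third shows that a logarithmic loss already occurs for a power-law spectrum.

One might try to remove the loss by replacing $\min\{s,\tau\}$ with another profile.

> **Theorem 3.2.** Suppose that on $(0,\infty)$ the profile $\phi$ is positive, $\phi(s)/s$ is nonincreasing, and $s\phi(s)$ is nondecreasing. Then
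> $$\sup_{m,n\ge r}\mathcal S_r(\phi[\cdot])^2\asymp r\int_0^\infty\phi(s)^2\,\frac{ds}s ,$$
> where both sides may be infinite.

The integral diverges for every nondecreasing profile in this class, including the soft clipping $s/\sqrt{1+s^2/\tau^2}$ of [2]. It converges for the profile that equals $s$ up to $\tau$ and $\tau/(1+\ln(s/\tau))$ beyond. That profile, however, keeps a vanishing fraction of the descent on large gradients. We therefore fix the fraction to be kept and optimize over all maps.

> **Definition 3.3.** A Borel map $\Phi$ is an *$\varepsilon$-accurate clipping rule* at threshold $\tau$ if, for all $G$,
> $$\|\Phi(G)\|_{\rm op}\le\tau\qquad\text{and}\qquad\langle\Phi(G),G\rangle\ge(1-\varepsilon)\,\langle\mathcal C_\tau(G),G\rangle .$$

Such a rule need not be continuous, and it need not preserve singular vectors. The following is our main result.

> **Theorem 3.4.** Let $1\le r\le d$ and $0<\varepsilon\le\frac12$. Put $D=d/r$, $\ell=\log(2/\varepsilon)$ and
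> $$\Gamma=\min\Big\{D,\ \log(2D)+\ell\,\log\Big(2+\frac{\log D}{\log\ell}\Big)\Big\}.$$
> Then, with the infimum over all $\varepsilon$-accurate clipping rules,
> $$\inf_\Phi\ \mathcal S_r(\Phi)^2\asymp\tau^2\,r\,\Gamma .$$

For fixed $\varepsilon$ we have $\Gamma\asymp\log(2D)$. Giving up one percent of the descent thus lowers the squared sensitivity from order $\tau^2d$ to order $\tau^2r\log(2d/r)$. No rule removes this logarithm. For $\varepsilon=1/D$ and large $D$, we have $\Gamma\asymp\log D\,\log\log D$. For $\varepsilon\le2^{-D}$, no rule improves on spectral clipping by more than a constant factor.

The two terms of $\Gamma$ have different causes. The first comes from the spectrum $\sigma_i\propto1/i$, where all octaves contribute equally to the descent and most must be kept.

The second comes from spectra made of widely separated blocks. Accuracy forces a rule to keep about $\ell$ octaves of the leading block. If a lower block has very high multiplicity, then comparatively few outliers can erase everything above it. A stable rule must therefore keep that block too. For $\ell\le\log(2D)$, about $\log\log D$ such blocks fit in the matrix. The proofs are in Appendix C.

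## 4 An Adaptive Clipping Strategy

Our rule clips as usual and then fades out singular values that lie far below many larger ones. We describe it for $\tau=1$. For general $\tau$, apply it to $G/\tau$ and multiply the result by $\tau$. Write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

**Soft Counts.** For integers $j\ge0$, let

$$
c_j=\frac1r\sum_{i=1}^d\big([\,2^{1-j}\sigma_i(G)-1\,]_0^1\big)^2 .
$$

This is a smoothed count of the singular values above $2^j$, in units of $r$. An outlier of rank $r$ changes it by at most one.

**Checkpoints.** Let $H_b=\ell^{\,2^b}$ for $b\ge0$. Let $B$ be the least $b\ge1$ with $H_b\ge D$, and put $\lambda_b=\lceil\ell+2\log H_b\rceil+1$. For $j\ge1$ and $1\le b\le B$, define

$$
p_{j,b}=\min\left\{\Big[\frac{c_{j+\lambda_b}-1}{H_{b-1}-1}\Big]_0^1,\ \Big[2-\frac{c_{j-1}}{H_b}\Big]_0^1\right\},\qquad w_j=1-\max_{1\le b\le B}p_{j,b}.\tag{2}
$$

The first ramp tests whether enough singular values are far larger than $2^j$. The second limits how many singular values checkpoint $b$ may fade.

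**The Rule.** Put $w_0=1$. Let $\phi_G(s)=s$ on $[0,1]$. On $[1,\infty)$, let $\phi_G$ interpolate linearly between the values $\phi_G(2^j)=w_j$. We define *faded spectral clipping* by

$$
\mathcal F(G)=\phi_G[G].
$$

> **Theorem 4.1.** For all $\tau>0$, $1\le r\le d$ and $0<\varepsilon\le\frac12$:
>
> (a) $\mathcal F$ is an $\varepsilon$-accurate clipping rule;
>
> (b) $\mathcal S_r(\mathcal F)^2\lesssim\tau^2r\Gamma$;
>
> (c) $\|\mathcal F(G')-\mathcal F(G)\|_F\le13\,\|G'-G\|_F$ for all $G,G'$.

## 5 Using Faded Spectral Clipping

### 5.1 Convergence under Heavy-Tailed Noise

Consider the iteration $X_{k+1}=X_k-\eta\,\mathcal F(G_k)$ under the assumptions of [1].

> **Assumption 5.1.** The function $f$ is $L$-smooth in Frobenius norm and bounded below by $f_*$. For some $\alpha\in(1,2]$ and $\sigma>0$,
> $$\mathbb E[G_k\mid X_k]=\nabla f(X_k),\qquad\mathbb E\big[\|G_k-\nabla f(X_k)\|_F^\alpha\mid X_k\big]\le\sigma^\alpha .$$

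> **Theorem 5.2.** Under Assumption 5.1, if $\tau\ge104\sigma$ and $\eta\le1/(16dL)$, then
> $$\min_{k<K}\mathbb E\min\{\|\nabla f(X_k)\|_F^2,\ \tau\|\nabla f(X_k)\|_F\}\le\frac{16(f(X_0)-f_*)}{\eta K}+128\,\sigma^{2\alpha}\tau^{2-2\alpha}+48\,\eta dL\,\tau^{2-\alpha}\sigma^\alpha .$$

Choosing $\tau=104\sigma K^{1/(3\alpha-2)}$ and $\eta=K^{-\alpha/(3\alpha-2)}/(16dL)$ gives the rate $O(K^{(2-2\alpha)/(3\alpha-2)})$ obtained in [1]. Appendix D adapts their two-case argument. The gain in sensitivity costs only absolute constants in this bound.

### 5.2 Approximately Low-Rank Outliers and Privacy

In a transformer, a bad token also affects other positions, so its effect may be only approximately of low rank. For any $E$, apply Theorem 4.1(b) to its best rank-$r$ approximation and (c) to the remainder. This gives

$$
\|\mathcal F(G+E)-\mathcal F(G)\|_F\lesssim\tau\sqrt{r\Gamma}+\Big(\sum_{i>r}\sigma_i(E)^2\Big)^{1/2}.
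$$

Sensitivity also determines the noise needed for privacy. Suppose each example adds a matrix of rank at most $r$, of any size, to $G$. Adding independent Gaussian entries with standard deviation $\mathcal S_r(\Phi)/\mu$ to $\Phi(G)$ gives $\mu$-Gaussian differential privacy for the addition or removal of an example [10]. For fixed $\varepsilon$, the variance is of order $\tau^2r\log(2d/r)/\mu^2$ with $\mathcal F$. With $\mathcal C_\tau$ it is $4\tau^2d/\mu^2$.

### 5.3 Computational Cost

The rule needs the singular values above $\tau/2$ and the singular vectors of those above $\tau$. The rest is scalar arithmetic. We have not optimized the constants in Theorem 4.1, and we report no training experiments.

---

# Supplementary Material

## A Further Related Works

**Low-Rank Changes of Matrix Functions.** A rank-one perturbation can move a spectral projection by a logarithmically divergent amount. In physics this is Anderson's orthogonality catastrophe [8], and Frank and Pushnitski [9] give precise asymptotics in a scattering setting. In view of these works and [6, 7], we do not claim the logarithm in the last row of our table as a new phenomenon. Our contributions are the spectrum-preserving reversal, the two-sided bound at every matrix, the integral criterion, and the optimal trade-off with its rule.

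**Robustness and Privacy.** Bounded influence and redescending nonlinearities come from robust statistics [15]. Global sensitivity comes from differential privacy [14]. Gaponov et al. [11] study private Muon with per-example clipping. They note that norm clipping of an aggregate only gives sensitivity equal to twice the threshold.

**Tools.** Identity (3) below is the finite-dimensional double operator integral formula [12]. Lemma B.3 uses Löwner's formula for a rank-one update with prescribed eigenvalues, as in [13]. Lemma B.4 is the usual averaging argument from invariant decision theory. The chain of rank-$r$ steps in Appendix C.5 is the argument behind group privacy.

## B Technical Lemmas

Let $A,A'$ be symmetric matrices with orthonormal eigenbases $(e_a)$, $(e'_b)$ and eigenvalues $(x_a)$, $(y_b)$. For any function $u$, we have $e_a^\top(u(A)-u(A'))e_b'=(u(x_a)-u(y_b))\langle e_a,e_b'\rangle$. Hence

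$$
\|u(A)-u(A')\|_F^2=\sum_{a,b}|u(x_a)-u(y_b)|^2\langle e_a,e_b'\rangle^2.\tag{3}
$$

Given $G$ and $G'$, take the dilation $A=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$ and the corresponding $A'$. Define a measure on $\mathbb R^2$ by

$$
\nu=\tfrac12\sum_{a,b}\langle e_a,e'_b\rangle^2\,\delta_{(x_a,y_b)} .
$$

For a profile $\phi$, the matrix $\phi(A)$ is the dilation of $\phi[G]$. Therefore

$$
\|\phi[G']-\phi[G]\|_F^2=\int(\phi(x)-\phi(y))^2\,d\nu .\tag{4}
$$

For $I\subset(0,\infty)$, the mass $\nu(|x|\in I)$ is the number of singular values of $G$ in $I$. The same holds for $y$ and $G'$. Comparing (4) with the case $\phi(x)=x$ shows that a 1-Lipschitz profile defines a 1-Lipschitz matrix map.

For $t>0$, put

$$
\Lambda_t(x,y)=\frac{t^2(x-y)^2}{(x^2+t^2)(y^2+t^2)}=\sin^2\Big(\arctan\frac xt-\arctan\frac yt\Big).
$$

> **Lemma B.1.** If $\operatorname{rank}(G'-G)\le r$, then $\int\Lambda_t\,d\nu\le r$ for every $t>0$.

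*Proof.* Let $u(x)=(x-it)/(x+it)$. The matrices $u(A)$ and $u(A')$ are unitary. By the resolvent identity, their difference has rank at most $\operatorname{rank}(A'-A)\le2r$. Its squared Frobenius norm is therefore at most $8r$. Since $|u(x)-u(y)|^2=4\Lambda_t(x,y)$, identity (3) shows that this squared norm equals $8\int\Lambda_t\,d\nu$. ∎

> **Lemma B.2.** If $\operatorname{rank}(G'-G)\le r$, then for every $t>0$,
> $$\int_{|x|\le t}\min\{1,(x-y)^2/t^2\}\,d\nu\le10r .$$
> The same bound holds over $|y|\le t$.

*Proof.* Let $|x|\le t$ and $h=|x-y|/t$. Then $x^2+t^2\le2t^2$ and $y^2+t^2\le t^2(1+(1+h)^2)\le5t^2\max\{1,h^2\}$. Thus $\Lambda_t\ge\min\{1,h^2\}/10$, and Lemma B.1 applies. The second claim is symmetric. ∎

> **Lemma B.3 (Reversal).** Let $s_1>\dots>s_N>0$ be some of the singular values of $G$, with $s_i\ge q\,s_{i+1}$ and $q>1$. There is a rank-one $E$ with $\|E\|_F\le2s_1$ such that $G+E$ has the same singular values as $G$ and, for every profile $\phi$,
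> $$\|\phi[G+E]-\phi[G]\|_F^2\ge4\Big(\frac{q-1}{q+1}\Big)^4\sum_{i=1}^N\phi(s_i)^2 .$$
> Given $r$ such chains that use disjoint singular pairs, there is an $E$ of rank at most $r$ that preserves the singular values and achieves the sum of the $r$ lower bounds.

*Proof.* Work in the singular bases of $G$ and change only the $N\times N$ block of the chain. After flipping the signs of some left singular vectors, this block is $A=\mathrm{diag}(a_i)$ with $a_i=(-1)^is_i$. Put

$$
F(z)=\prod_i\frac{z+a_i}{z-a_i},\qquad\pi_i=\prod_{j\ne i}\Big|\frac{a_i+a_j}{a_i-a_j}\Big| .
$$

The ratio $(a_i+a_j)/(a_i-a_j)$ is negative exactly when $j<i$. So the residue of $F$ at $a_i$ is $-2s_i\pi_i$. With $v_i=\sqrt{2s_i\pi_i}$, partial fractions give

$$
F(z)=1-v^\top(zI-A)^{-1}v=\frac{\det(zI-A-vv^\top)}{\det(zI-A)} .
$$

Hence $A'=A+vv^\top$ has eigenvalues $-a_i$ and singular values $s_i$. Take $E=vv^\top$ on this block. Then

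$$
\|E\|_F=\operatorname{tr}(A'-A)=2(s_1-s_2+s_3-\cdots)\le2s_1 .
$$

An eigenvector of $A'$ for $-a_i$ is $\xi=(-a_iI-A)^{-1}v$. It satisfies

$$
\|\xi\|^2=F'(-a_i)=\frac1{2s_i\pi_i},\qquad\xi_i^2=\frac{\pi_i}{2s_i}.
$$

After normalization, its squared overlap with the $i$-th coordinate vector is $\pi_i^2$. For symmetric matrices $\phi[A]=\phi(A)$, because $\phi$ is odd. Keeping only the pairs $(a_i,-a_i)$ in (3), we obtain

$$
\|\phi[A']-\phi[A]\|_F^2\ge4\sum_i\pi_i^2\,\phi(s_i)^2 .
$$

It remains to bound $\pi_i$. As $j$ moves away from $i$ on one side, the numbers $|s_i-s_j|/(s_i+s_j)$ form an increasing sequence $\rho_1<\rho_2<\dots<1$. Since the signs of the $a_j$ alternate, that side contributes

$$
\rho_1\cdot\frac{\rho_3}{\rho_2}\cdot\frac{\rho_5}{\rho_4}\cdots\ \ge\ \rho_1\ \ge\ \frac{q-1}{q+1}
$$

to $\pi_i$. A final unpaired factor $1/\rho_{2k}$ only increases the product, and an empty side contributes $1$. Hence $\pi_i\ge((q-1)/(q+1))^2$.

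Disjoint chains occupy different diagonal blocks, so their squared contributions add. ∎

> **Lemma B.4.** For every $\varepsilon$-accurate rule $\Phi$, there is an $\varepsilon$-accurate rule $\bar\Phi$ with $\mathcal S_r(\bar\Phi)\le\mathcal S_r(\Phi)$ and $\bar\Phi(G)=\psi_G[G]$. Here $|\psi_G|\le\tau$, and the profile $\psi_G$ depends only on the singular values of $G$.

*Proof.* Let $\bar\Phi(G)=\mathbb E\,U^\top\Phi(UGV^\top)V$ for independent Haar orthogonal $U$ and $V$. Convexity preserves the norm and sensitivity bounds. Linearity preserves accuracy. By construction, $\bar\Phi(UGV^\top)=U\bar\Phi(G)V^\top$.

Let $G$ be diagonal and nonnegative. Flipping row $i$ together with column $i$, if that column exists, fixes $G$. So $\bar\Phi(G)$ is diagonal. Simultaneous row and column permutations show that equal diagonal entries of $G$ give equal outputs. Flipping a zero row shows that a zero entry gives a zero output. These outputs define $\psi_G$ on the singular values, and we set it to zero at other positive arguments. ∎

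## C Sensitivity Analysis

By scaling, we take $\tau=1$ throughout this appendix. We write $I_0=[0,1]$.

### C.1 Proof of Proposition 2.1

Apply Lemma B.3 to all $d$ singular values. Both clipped matrices have squared norm $d$. Their squared distance is at least $4d((q-1)/(q+1))^4$. The law of cosines gives the claim. ∎

### C.2 Proof of Theorem 3.1

Let $\phi(x)=\operatorname{sign}(x)\min\{|x|,1\}$.

**Upper bound.** We split the integral (4) according to $|x|$.

*Case 1: $|x|\le1$.* If $|y|\le1$, then $(x-y)^2\le4\Lambda_1(x,y)$. If $y>1$, concavity of the sine on $[0,\pi]$ gives

$$
\Lambda_1(x,y)\ge\min\Big\{\Lambda_1(x,1),\frac1{1+x^2}\Big\}\ge\frac{(1-x)^2}8 .
$$

The case $y<-1$ is symmetric. By Lemma B.1, this region contributes at most $8r$.

*Case 2: $|x|\in I_j$ with $j\ge1$.* By symmetry assume $x>0$. Take $t=2^{j-1/2}$, so that $x^2/t^2\in[\frac12,2]$.

- If $y\ge1$, the integrand vanishes.
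- If $0\le y<1$, then $\Lambda_t\ge\frac{t^2x^2}{(x^2+t^2)^2}(1-y/x)^2\ge\frac29(1-y)^2$.
- If $y<0$, concavity of the sine gives $\Lambda_t\ge\min\{x^2,t^2\}/(x^2+t^2)\ge\frac13$.

The integrand is therefore at most $\min\{4,12\Lambda_t\}$. The region has mass $n_j$, so it contributes at most $\min\{4n_j,12r\}$. Summing over the regions gives $12R(G)$.

**Lower bound.** In the SVD of $G$, replace $r$ diagonal entries by $-1$. This shows $\mathcal S_r(\mathcal C_1;G)^2\ge r$.

Next let $T=\sum_j\min\{r,n_j\}$. Some residue class of $j$ modulo $6$ carries at least $T/6$ of this sum. From each octave in that class, choose $\min\{r,n_j\}$ singular pairs. Distribute them among $r$ chains, with at most one pair per octave in each chain. Consecutive values in a chain have ratio at least $32$. Lemma B.3 gives

$$
\mathcal S_r(\mathcal C_1;G)^2\ge4\Big(\frac{31}{33}\Big)^4\frac T6\ge\frac T2 .
$$

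Finally, $\max\{r,T/2\}\ge(r+T)/3$.

**Polar factor.** The lower bound has the same proof. For the upper bound, fix $G$ and $G'$. Take $\tau=2^{-k}$ below all their nonzero singular values. Then $\mathcal C_\tau/\tau$ equals the polar factor at both matrices, and the bound for $\mathcal C_\tau$ applies. ∎

### C.3 Proof of Theorem 3.2

The hypotheses say that $\phi$ changes by at most a factor $\rho$ when its argument changes by a factor $\rho\ge1$. Hence $\int_0^\infty\phi^2\,ds/s\asymp\sum_{j\in\mathbb Z}\phi(2^j)^2$. Also, $\phi$ is locally Lipschitz on $(0,\infty)$, with $|\phi'(s)|\le\phi(s)/s$ almost everywhere.

**Lower bound.** Let $G$ have the singular values $2^j$ for $|j|\le N$, each with multiplicity $r$. Apply Lemma B.3 with $q=2$, and let $N\to\infty$.

**Upper bound.** Suppose $|\phi(y)|\le|\phi(x)|$ and $t/2<|x|\le t$, where $t=2^j$. We claim that

$$
|\phi(x)-\phi(y)|\le16\,\phi(t)\min\{1,|x-y|/t\}.
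$$

If $|x-y|\ge t/4$, the left side is at most $2|\phi(x)|\le4\phi(t)$. Otherwise, every point between $x$ and $y$ has modulus above $t/4$, and there $|\phi'|\le16\phi(t)/t$. This proves the claim.

By Lemma B.2, these pairs contribute at most $2560\,r\,\phi(2^j)^2$ to (4). Sum over $j$. The pairs with $|\phi(x)|<|\phi(y)|$ are handled symmetrically. ∎

### C.4 Proof of Theorem 4.1

Primes denote quantities computed from $G'$. The counts $c_j$ are nonincreasing, at most $D$, and eventually zero. They satisfy

$$
\#\{i:\sigma_i\ge2^j\}\le rc_j\le\#\{i:\sigma_i>2^{j-1}\},\tag{5}
$$

$$
|c_j'-c_j|\le1\quad\text{if }\operatorname{rank}(G'-G)\le r,\tag{6}
$$

$$
\big|\sqrt{c_j'}-\sqrt{c_j}\big|\le2^{1-j}\,\|G'-G\|_F/\sqrt r .\tag{7}
$$

Here (6) follows from Weyl's inequalities $\sigma'_{i+r}\le\sigma_i$ and $\sigma_{i+r}\le\sigma_i'$. Inequality (7) follows from the triangle inequality in $\mathbb R^d$ and Mirsky's inequality $\sum_i(\sigma_i'-\sigma_i)^2\le\|G'-G\|_F^2$. We will also use

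$$
H_0=\ell\ge2,\qquad H_b=H_{b-1}^2,\qquad2^{\lambda_b}\ge4H_b^2/\varepsilon .
$$

**Part (a).** The norm bound holds because $0\le\phi_G\le1$ on $[0,\infty)$.

Suppose $\phi_G(\sigma_i)<\min\{\sigma_i,1\}$ for some $i$. Then $2^{j-1}<\sigma_i<2^{j+1}$ and $p_{j,b}>0$ for some $j\ge1$ and some $b$. By (2) and (5),

$$
i\le rc_{j-1}<2rH_b,\qquad\sigma_r>2^{j+\lambda_b-1}>1 .
$$

In particular, $\sigma_i<2^{2-\lambda_b}\sigma_r\le\varepsilon\sigma_r/H_b^2$. Summing over all such indices gives

$$
\langle\mathcal C_1(G)-\mathcal F(G),G\rangle\le\sum_{b\ge1}2rH_b\,\frac{\varepsilon\sigma_r}{H_b^2}\le\varepsilon r\sigma_r\le\varepsilon\,\langle\mathcal C_1(G),G\rangle .
$$

We used $\sum_{b\ge1}1/H_b\le\frac12$ and $\sigma_r>1$. If no such index exists, then $\mathcal F(G)=\mathcal C_1(G)$.

**A decomposition for (b) and (c).** Write $\mathcal F(G')-\mathcal F(G)=P_1+P_2$, where

$$
P_1=\phi_{G'}[G']-\phi_G[G'],\qquad P_2=\phi_G[G']-\phi_G[G].
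$$

Then $\|P_1\|_F^2=\sum_i\Delta_i^2$, with $\Delta_i=|\phi_{G'}(\sigma_i')-\phi_G(\sigma'_i)|$.

Suppose $|c'_j-c_j|\le1$ for all $j$. By linear interpolation and (2), each $i$ with $\Delta_i>0$ has a pair $(j,b)$ with $j\ge1$ such that

$$
\sigma_i'>2^{j-1},\qquad\Delta_i\le|p'_{j,b}-p_{j,b}| .
$$

Choose $b$ to maximize the right side, so that $b$ depends only on $j$. One of $p_{j,b}$ and $p'_{j,b}$ is positive, so $\min\{c_{j-1},c'_{j-1}\}<2H_b$. Therefore

$$
i\le rc'_{j-1}\le3rH_b .\tag{8}
$$

**Part (b).** Let $\operatorname{rank}(G'-G)\le r$. By (6), we have $|p'_{j,b}-p_{j,b}|\le1/(H_{b-1}-1)\le2/\sqrt{H_b}$. Grouping the indices by $b$ and using (8),

$$
\|P_1\|_F^2\le\sum_{b=1}^B3rH_b\cdot\frac4{H_b}=12rB .
$$

To bound $P_2$, we first locate the support of $\phi_G$. Let $j_0$ be the least $j\ge1$ with $c_{j-1}\le\ell$. By (5) and (6), the ray $(2^{j_0-1},\infty)$ contains at most $r\ell$ singular values of $G$ and at most $r(\ell+1)$ of $G'$.

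Now let $1\le j<j_0$ and $w_j>0$. Choose $1\le b\le B$ with $H_{b-1}<c_{j-1}\le H_b$. The second ramp in (2) equals one, so the first is below one. Thus

$$
c_{j+\lambda_b}<H_{b-1}<c_{j-1}.
$$

Since the counts are monotone, at most $\lambda_b+1$ values of $j$ satisfy this for each $b$. Each node $2^j$ borders two octaves. So outside the ray, $\phi_G$ vanishes except on $I_0$, $I_1$ and at most $2\sum_b(\lambda_b+1)$ further octaves.

Next, $\phi_G$ is 1-Lipschitz, with $|\phi_G|\le1$ and $|\phi_G'(s)|\le2/|s|$. It follows that for $|x|\in I_j$ with $j\ge0$, and for all $y$,

$$
|\phi_G(x)-\phi_G(y)|\le8\min\{1,|x-y|/2^j\}.\tag{9}
$$

Indeed, this is immediate if $j=0$ or $|x-y|\ge2^{j-2}$. In the remaining case, all points between $x$ and $y$ have modulus above $2^{j-2}$, and the derivative bound applies.

The integrand in (4) vanishes unless $|x|$ or $|y|$ lies in the ray or in one of the listed intervals. By (9) and Lemma B.2, each interval contributes at most $640r$ through $x$ and at most $640r$ through $y$. The ray contributes at most $4r(2\ell+1)$. Hence

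$$
\|P_1\|_F^2+\|P_2\|_F^2\lesssim r\sum_{b=1}^B\lambda_b\lesssim r\,(\ell B+\log H_B).
$$

By minimality of $B$, we have $H_B\le\max\{\ell,D\}^2$ and $B\le1+\log\max\{1,\log D/\log\ell\}$. This gives the second expression in the minimum defining $\Gamma$. The first follows from the trivial bound $\mathcal S_r(\mathcal F)^2\le4d$.

**Part (c).** Let $\delta=\|G'-G\|_F$. By subdividing the segment from $G$ to $G'$, we may assume $\delta\le\sqrt r/(4\sqrt D)$. Then (7) gives $|c_j'-c_j|\le1$ for all $j$, so (8) applies.

View each ramp in (2) as a function of the square root of its count. The first has Lipschitz constant at most $3$, and the second at most $3/\sqrt{H_b}$. Using (7) and $2^{-\lambda_b}\le H_b^{-1/2}$, we get

$$
|p'_{j,b}-p_{j,b}|\le\frac{12\cdot2^{-j}\,\delta}{\sqrt{rH_b}} .
$$

Grouping the indices by $j$ and using (8),

$$
\|P_1\|_F^2\le\sum_{j\ge1}3\cdot144\cdot4^{-j}\delta^2=144\,\delta^2 .
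$$

Since $\phi_G$ is 1-Lipschitz, $\|P_2\|_F\le\delta$. The total is at most $13\delta$. ∎

### C.5 Proof of Theorem 3.4

The upper bound is Theorem 4.1. For the lower bound, Lemma B.4 lets us assume $\Phi(G)=\psi_G[G]$ with $|\psi_G|\le1$. Put $S=\mathcal S_r(\Phi)^2/r$.

Suppose $G$ has singular values $s_1>\dots>s_N>0$ with consecutive ratios at least $2$, each of multiplicity at least $r$. The outlier of Lemma B.3 preserves the singular values, so it also preserves the profile $\psi_G$. Therefore

$$
S\ge\frac4{81}\sum_{j=1}^N\psi_G(s_j)^2 .\tag{10}
$$

**Step 1: the term $\log(2D)$.** Let $N=\lfloor\log(D+1)\rfloor$. For $1\le j\le N$, give $G$ the singular value $s_j=2^{N-j}$ with multiplicity $r2^{j-1}$. Let its other singular values be zero. This uses $r(2^N-1)\le d$ dimensions.

All levels contribute equally to $\langle\mathcal C_1(G),G\rangle$. Accuracy therefore gives $\sum_j\psi_G(s_j)\ge(1-\varepsilon)N\ge N/2$. By (10) and the Cauchy–Schwarz inequality,

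$$
S\ge N/81\gtrsim\log(2D).
$$

**Step 2: reduction.** Put $x=\log(2D)\ge1$ and $y=\log(2+\log D/\log\ell)\ge1$, so that $\Gamma=\min\{D,x+\ell y\}$. We have $y\le\log(1+x)\le2\sqrt x$.

If $\ell<\max\{3,\sqrt x\}$, then $\ell y\le6x$, and Step 1 finishes the proof. So assume $\ell\ge\max\{3,\sqrt x\}$. Then $\Gamma\le3\ell^2$, so we may also assume $S\le3\ell^2$.

**Step 3: the block spectrum.** Define

$$
h=\min\{\lfloor\ell\rfloor-2,\lfloor D\rfloor\},\qquad Q=\lceil768\,\ell^3\rceil,
$$

$$
M_b=Q^{2^{b-1}-1},\qquad J=1+\Big\lfloor\log\max\Big\{1,\frac{\log D}{\log Q}\Big\}\Big\rfloor .
$$

These choices satisfy

$$
h\gtrsim\min\{\ell,D\},\qquad2^h\le\frac1{2\varepsilon},\qquad256\,hS\le Q\le\ell^{10},\qquad M_b=QM_{b-1}^2,\qquad J\gtrsim y .
$$

Let $G$ be diagonal, with $J$ blocks followed by zeros. Block $b$ consists of the $h$ values

$$
\theta_b2^{-j}\quad(0\le j<h),\qquad\text{where }\theta_b=(2^hd)^{J-b+1},
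$$

each with multiplicity $rM_b$.

These entries fit in the matrix. If $J=1$, there are $rh\le d$ of them. If $J\ge2$, there are at most $2rhM_J\le rQ^{2^{J-1}}\le d$. All nonzero entries are at least $1$, and distinct nonzero values differ by a factor of at least $2$.

**Step 4: a leading block must be kept.** Let $G^{(b)}$ be $G$ with blocks $1,\dots,b-1$ set to zero. Its nuclear norm satisfies

$$
\|G^{(b)}\|_*\le2rM_b\theta_b+d\,\theta_{b+1}\le3rM_b\theta_b .
$$

Accuracy at $G^{(b)}$ says that

$$
\sum_i\sigma_i\big(1-\psi_{G^{(b)}}(\sigma_i)\big)\le\varepsilon\|G^{(b)}\|_* ,
$$

where the sum runs over its singular values. Every term is nonnegative. Keeping only the terms of one level gives

$$
1-\psi_{G^{(b)}}(\theta_b2^{-j})\le3\varepsilon2^j\le\tfrac34\qquad(0\le j<h).\tag{11}
$$

**Step 5: every block must be kept.** For $b\ge2$, we can pass from $G$ to $G^{(b)}$ in $h\sum_{a<b}M_a\le2hM_{b-1}$ steps of rank $r$. By the triangle inequality,

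$$
\|\Phi(G)-\Phi(G^{(b)})\|_F^2\le4h^2M_{b-1}^2\,rS\le\frac{rhM_b}{64}.
$$

Both outputs are diagonal, and each value in block $b$ occurs $rM_b$ times. Hence

$$
\sum_{j=0}^{h-1}\big(\psi_G(\theta_b2^{-j})-\psi_{G^{(b)}}(\theta_b2^{-j})\big)^2\le\frac h{64}.
$$

This also holds for $b=1$, since $G^{(1)}=G$. Combining it with (11) gives

$$
\sum_{j=0}^{h-1}\psi_G(\theta_b2^{-j})^2\ge\Big(\frac{\sqrt h}4-\frac{\sqrt h}8\Big)^2=\frac h{64}\qquad(1\le b\le J).
$$

Now apply (10) to all $Jh$ levels of $G$. We obtain

$$
S\gtrsim Jh\gtrsim y\min\{\ell,D\}\ge\min\{D,\ell y\}.
$$

Together with Step 1, this gives $S\gtrsim x+\min\{D,\ell y\}\ge\Gamma$. ∎

## D Convergence Analysis

### D.1 Proof of Theorem 5.2

Condition on $X_k$. Write $g=\nabla f(X_k)$ and $G_k=g+Z$. All norms in this proof are Frobenius norms. Smoothness gives

$$
\mathbb Ef(X_{k+1})\le f(X_k)-\eta\langle g,\mathbb E\mathcal F(G_k)\rangle+\frac{\eta^2L}2\,\mathbb E\|\mathcal F(G_k)\|^2 .\tag{12}
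$$

**Case 1: $\|g\|\le\tau/2$.** If $\|Z\|\le\tau/2$, then $\mathcal F(G_k)=G_k$. Otherwise $\|G_k-\mathcal F(G_k)\|\le\|G_k\|\le2\|Z\|$ and $\|\mathcal F(G_k)\|^2\le d\tau^2$. The moment assumption therefore gives

$$
\|\mathbb E\mathcal F(G_k)-g\|\le2\sigma^\alpha(\tau/2)^{1-\alpha}\le4\sigma^\alpha\tau^{1-\alpha}
$$

and

$$
\mathbb E\|\mathcal F(G_k)\|^2\le2\|g\|^2+2(\tau/2)^{2-\alpha}\sigma^\alpha+d\tau^2(2\sigma/\tau)^\alpha\le2\|g\|^2+6d\tau^{2-\alpha}\sigma^\alpha .
$$

Insert these bounds in (12). Young's inequality and $\eta L\le\frac14$ yield

$$
\mathbb Ef(X_{k+1})\le f(X_k)-\frac\eta4\|g\|^2+8\eta\,\sigma^{2\alpha}\tau^{2-2\alpha}+3\eta^2dL\,\tau^{2-\alpha}\sigma^\alpha .
$$

**Case 2: $\|g\|>\tau/2$.** Each singular value of $g$ satisfies $\min\{\sigma_i,\tau\}\ge\sigma_i\min\{1,\tau/\|g\|\}$. Thus $\langle g,\mathcal C_\tau(g)\rangle\ge\tau\|g\|/2$. By Theorem 4.1(a) and (c), and since $\mathbb E\|Z\|\le\sigma$,

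$$
\langle g,\mathbb E\mathcal F(G_k)\rangle\ge\langle g,\mathcal F(g)\rangle-13\sigma\|g\|\ge\frac\tau4\|g\|-\frac\tau8\|g\|=\frac\tau8\|g\| .
$$

The last term of (12) is at most $\eta^2Ld\tau^2/2\le\eta\tau\|g\|/16$. Hence

$$
\mathbb Ef(X_{k+1})\le f(X_k)-\frac{\eta\tau}{16}\|g\| .
$$

In both cases,

$$
\frac\eta{16}\min\{\|g\|^2,\tau\|g\|\}\le f(X_k)-\mathbb Ef(X_{k+1})+8\eta\,\sigma^{2\alpha}\tau^{2-2\alpha}+3\eta^2dL\,\tau^{2-\alpha}\sigma^\alpha .
$$

Take total expectations, sum over $k<K$, and divide by $\eta K/16$. ∎
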